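# On the Optimal Query Time of Learned Indexing without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index speeds up search in a sorted array by modeling how the keys are distributed. For $n$ keys drawn from a density bounded above and below, Zeighami and Shahabi obtained $O(\log\log n)$ expected query time with $O(n\log n)$ bits. Later work obtained $O(\log(2n/K))$ time with $K$ words. We determine the optimal trade-off under the same assumption, including its leading constant. When queries follow the data distribution and $n/S\to\infty$, an index of $S$ bits can answer them with
$$(2+o(1))\,\frac{\log(n/S)}{\log\log(n/S)}$$
expected array accesses and proportional running time, and no index of any design does better. The upper bound needs only finite differential entropy. We also show that sub-logarithmic time needs no stored model. One algorithm, with no space overhead, searches data from every density in $(2+o(1))\log n/\log\log n$ accesses with probability tending to one.

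## 1 Introduction

Exact match and range queries on a sorted array reduce to computing the *rank* of a value $q$, the number of keys that do not exceed it. Binary search does this in $O(\log n)$ time and stores nothing. A learned index (Kraska et al., 2018; Ferragina & Vinciguerra, 2020) stores a model that predicts the rank, and corrects the prediction by a local search. This paper asks how much time a given amount of storage can save.

Zeighami and Shahabi (2023) showed that the saving can be asymptotic. If the keys are sampled independently from a density bounded above and away from zero, then $O(n\log n)$ bits give $O(\log\log n)$ expected time. Croquevielle et al. (2024) proved that $K\le n$ words give $O(\log(2n/K))$ expected time for a square-integrable density and random queries. That bound is constant for linear space, but it is no better than binary search for $K=n^{0.99}$.

Faster searches in little space are known when the distribution is given to the algorithm or has a smooth density. A bounded density, however, may oscillate at every scale. We show that sub-logarithmic time remains possible in that case, and we find the optimal bound. For queries distributed as the keys, our results are as follows.

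1. If $\int f\log f<\infty$, where $f$ is the density, then $S$ bits suffice for $(2+o(1))\log(n/S)/\log\log(n/S)$ expected array accesses.
2. No index improves the constant 2, even if $f$ is promised to be within one percent of uniform. In particular, the space needed for $\log\log n$ accesses is exactly $n/(\log n)^{(1/2+o(1))\log\log\log n}$ bits.
3. With no index, a single algorithm has $o(\log n)$ expected time for every density. It makes at most $(2+o(1))\log n/\log\log n$ accesses with probability $1-o(1)$.

These bounds average over the query as well as the data, as in Croquevielle et al. (2024). The upper bound also allows queries and keys to have different distributions. Zeighami and Shahabi instead bound the expected time of each fixed query. We settle that version too, up to constant factors: the optimal time is $\Theta(\log(n/S))$. Averaging over queries is therefore necessary for the additional $\log\log$ factor.

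## 2 Preliminaries and Related Work

### 2.1 Problem Definition

**Setup.** The array $A=(a_1,\dots,a_n)$, $n\ge2$, is a sorted i.i.d. sample from a distribution $\chi$ on $[0,1)$, with density $f$ and c.d.f. $F$. Section 3.4 treats other domains. A query $q\in[0,1)$ asks for $r(q)=|\{i:a_i\le q\}|$. A random query is drawn from a distribution $\nu$, independently of $A$. We write $\mathcal C_\rho$ for the class of densities with $1/\rho\le f\le\rho$.

Logarithms are binary. We write $U$ for the uniform distribution on $[0,1)$, $\operatorname{Ent}$ for Shannon entropy, and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. The difficulty of a pair of distributions is measured by
$$H(\chi,\nu)=D(\nu\|U)+D(\nu\|\chi).$$
This is $\int f\log f$ when $\nu=\chi$, and $\int\log(1/f)$ when $\nu=U$. Both are at most $\log\rho$ on $\mathcal C_\rho$.

**Indexes.** An index consists of a bit string computed from $A$ and a query algorithm that always returns $r(q)$. Its space overhead is the length of the string. Reading one array element is a *probe*, and $T$ denotes the number of probes made by a query. The algorithm may depend on $n$, on the space budget $S$, and on a numerical bound for $H(\chi,\nu)$ or $\rho$. It is not given $\chi$ or $\nu$. Throughout,
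$$L=\log\Bigl(2+\frac n{S+1}\Bigr).$$

Our algorithms use $O(1)$ working registers. We charge one operation for an arithmetic step, a comparison, rounding a number in $[0,n]$, or a standard instruction on $O(\log n)$ bits. Our lower bounds charge only for probes. They allow arbitrary measurable computation, randomization, and free access to the whole stored string.

### 2.2 Related Work

**Learned indexes.** Besides the bound quoted above, Zeighami and Shahabi (2023) obtain constant time with $O(n^{1+\epsilon})$ bits for bounded densities. They also obtain $O(\log\log n)$ time in constant space when $F$ can be evaluated. For $\nu=\chi$, Croquevielle et al. (2024) obtain time $O(\log(2\|f\|_2^2\,n/K))$ with $K\le n$ words, without assuming independent keys. These two papers are the closest to ours. Chen and Zhang (2026) obtain doubly logarithmic bounds for piecewise linear indexes, assuming independent gaps or a positive Lipschitz density.

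Croquevielle, Sokolovskii and Heinis (2026) prove $\Omega(\log(n/K))$ lower bounds for indexes that evaluate a model with $K$ pieces and then run a standard local search. Their bounds concern the worst case, and also the average over queries when the pieces are constant. Our lower bounds make no structural assumption. Our upper bound shows that a different local search can go below $\log(n/K)$ on average.

**Non-learned methods.** Interpolation search takes $\Theta(\log\log n)$ expected probes for a known continuous distribution (Yao & Yao, 1976; Perl et al., 1978). Willard (1985) extended the upper bound to unknown smooth positive densities. Linear-space structures handle wider classes (Mehlhorn & Tsakalidis, 1993; Demaine et al., 2004), with constant expected time for bounded densities (Andersson & Mattsson, 1993). The condition $\int f\log f<\infty$ is familiar from bucket algorithms (Devroye, 1986).

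**Techniques.** The chord iteration and the Hardy–Littlewood covering argument in Section 4.1 are classical. Our hard densities are random multiplicative cascades, in the tradition of Kahane and Peyrière (1976). To eliminate the stored string we use the multi-instance method for algorithms with advice (see Chung et al., 2020, and the related moment argument of Impagliazzo & Kabanets, 2010). To our knowledge, the rate $L/\log L$, its constant, and the matching lower bound are new.

## 3 Asymptotic Behaviour of Optimal Indexes

### 3.1 Optimal Time for a Given Space

We begin with the upper bound.

**Theorem 3.1.** *For all $S,H\ge0$ there is an index of at most $S$ bits with the following properties.*

*(a) If $H(\chi,\nu)\le H$ and $x=L/(1+H)\ge4$, then*
$$\mathbb E_{A,q}[T]\le\Bigl(2+O\Bigl(\frac{\log\log x}{\log x}\Bigr)\Bigr)\frac L{\log x}.$$

*(b) For every sorted array and every $\nu$, $\mathbb E_q[T]=O(L+D(\nu\|U))$.*

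*(c) If $f\le\rho$, then $\mathbb E_A[T]=O(L+\log\rho)$ for every fixed query.*

*The implied constants are absolute. The number of operations obeys the same bounds up to a constant factor.*

Part (a) is the main statement. For $\nu=\chi$, Jensen's inequality gives $\int f\log f\le\log\|f\|_2^2$. For independent keys and fixed $H$, part (a) therefore improves the time bound of Croquevielle et al. (2024) by a factor of order $\log L$, under a weaker condition on $f$.

Parts (b) and (c) follow from standard bucketing arguments, and show that the same index retains the earlier guarantees. For example, with $S=n$, part (c) gives constant expected time for every query. This implies Theorems 3.1 and 3.3 of Zeighami and Shahabi (2023) for fixed density bounds.

The next theorem matches part (a).

**Theorem 3.2.** *For every $\rho_0>1$ there are constants $C,x_0$ such that the following holds. Let $\rho\ge\rho_0$ and $x=L/(1+\log\rho)\ge x_0$. Suppose an index has expected space overhead at most $S$ for every density in $\mathcal C_\rho$. Then for some $f\in\mathcal C_\rho$, with $\nu=\chi$,*
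$$\mathbb P\Bigl(T\le\Bigl(2-C\,\frac{\log\log x}{\log x}\Bigr)\frac L{\log x}\Bigr)\le\frac C{\log x}.$$

Consider any class of densities that contains $\mathcal C_\rho$ and on which $\int f\log f\le\log\rho$. By the two theorems, the best expected number of probes that can be guaranteed on the class is $(2+o(1))L/\log x$ as $x\to\infty$.

Here $\rho$ may grow with $n$. For $S\le n^{1-\delta}$ with fixed $\delta>0$, it follows that $o(\log n)$ expected time can be guaranteed on $\mathcal C_\rho$ if and only if $\log\rho=o(\log n)$. For necessity, apply Theorem 3.2 to a subclass $\mathcal C_{\rho'}$ for which $x$ is a large constant. For these classes, this answers the question of Zeighami and Shahabi about necessary conditions for sub-logarithmic time.

The intuition for the formula is that divergence is a budget shared by all scales. Changing the slope of $F$ by a relative amount $\epsilon$ at one scale costs about $\epsilon^2$. A search with $t$ probes passes through $t$ scales, so a typical scale has $\epsilon\approx\sqrt{H/t}$. One probe and a linear model shrink the error by this factor. Solving $(t/H)^{t/2}\approx2^L$ gives $t\approx2L/\log(L/H)$.

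The trade-off can also be read as a space bound.

**Corollary 3.3.** *Fix $\rho>1$, let $\nu=\chi$, and let $t\to\infty$ with $t\log t\le\log n$. The least space overhead that guarantees $\mathbb E[T]\le t$ on $\mathcal C_\rho$ is $n\,t^{-(1/2+o(1))t}$ bits.*

Indeed, for fixed small $\delta>0$ and $L=(\frac12\pm\delta)t\log t$, the optimal number of probes is $(1\pm2\delta+o(1))t$. Taking $t=\log\log n$ gives the space bound stated in the introduction, which is smaller than $n/\log^c n$ for every constant $c$.

### 3.2 Sub-Logarithmic Time and No Space

The entropy condition can be dropped if we ask for a bound that holds with high probability.

**Theorem 3.4.** *Let $\nu=\chi$.*

*(a) There are an algorithm with no stored string and a sequence $t_n=(2+o(1))\log n/\log\log n$ such that $\mathbb P(T>t_n)\to0$ for every density $f$. The algorithm always takes $O(\log n)$ operations, and its expected time is $o(\log n)$ for every $f$.*

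*(b) For every algorithm with no stored string and every $\rho>1$, there is a single density $f\in\mathcal C_\rho$, independent of $n$, such that for all $\delta>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\Bigl(T\le(2-\delta)\frac{\log n}{\log\log n}\Bigr)=0.$$

Thus binary search is asymptotically suboptimal for every distribution with a density, even when that density is unknown. Part (b) shows that the doubly logarithmic bounds for known or smooth distributions do not extend to all bounded densities.

### 3.3 Logarithmic Time for a Fixed Query

A density can oscillate strongly at every scale around a few points while spending little divergence. Queries at those points are hard.

**Theorem 3.5.** *For every $\rho>1$ there are $c,L_0>0$ such that the following holds for $L\ge L_0$. If an index has expected space overhead at most $S$ for every density in $\mathcal C_\rho$, then $\mathbb E_A[T]\ge cL$ for some $f\in\mathcal C_\rho$ and some fixed query.*

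This matches Theorem 3.1(c). In particular, $O(\log\log n)$ expected time for every fixed query is possible exactly when $S\ge n/(\log n)^{O(1)}$.

### 3.4 Distributions on the Real Line

A bounded domain can be rescaled to $[0,1)$. Unbounded domains need no extra space either.

**Lemma 3.6.** *Theorems 3.1 and 3.4(a) hold for distributions on $\mathbb R$, with $U$ replaced by the distribution of density $1/(2(1+|y|)^2)$. The condition in Theorem 3.1(c) becomes $2(1+|y|)^2f(y)\le\rho$.*

For $\nu=\chi$, the resulting $H(\chi,\nu)$ is finite whenever $f$ is bounded and $\mathbb E\log(1+|q|)<\infty$. This includes Cauchy and Pareto distributions. The corresponding extension of Zeighami and Shahabi, for fixed queries, assumes sub-exponential tails and multiplies the space by $\log n$.

## 4 Proofs

Section 4.1 constructs the index and Section 4.2 develops the lower bound. The remaining theorems reuse these arguments. Lemmas stated without proof are proved in Appendix A.

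We use the chain rules for entropy and divergence, and the fact that divergence does not increase when outcomes are merged. We also use Pinsker's inequality in the form $\|P-Q\|_1\le\sqrt{2D(P\|Q)}$.

### 4.1 Proof of Theorem 3.1: Chord Search Index

#### 4.1.1 Approximating the Rank Function

Suppose $q$ is to be located among values $y_0<\dots<y_c$, where $c\ge2$ and $y_0\le q<y_c$. We model the values by a line of slope $s=(y_c-y_0)/c$. A *chord step* reads $y_i$ at the current estimate $i$ and sets
$$i\leftarrow\Bigl\lfloor\min\Bigl\{c-1,\ \max\Bigl\{0,\ i+\frac{q-y_i}{s}\Bigr\}\Bigr\}\Bigr\rfloor .$$

Let $e_i=(y_{i+1}-y_i)/s-1$, and fix an integer $\alpha\ge1$. Call $\kappa\in\{0,\dots,c-1\}$ *bad* if it lies in an interval of integers $I\subseteq\{0,\dots,c-1\}$ with $\sum_{i\in I}|e_i|>2^{-\alpha}|I|$.

**Lemma 4.1.** *At most $2^{\alpha+1}\sum_i|e_i|$ positions are bad. If $y_\kappa\le q<y_{\kappa+1}$ and $\kappa$ is not bad, then $\lceil(\log c)/\alpha\rceil$ chord steps from $i=0$ end with $|i-\kappa|\le3$.*

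Away from bad positions, each probe thus gains $\alpha$ bits of the answer. The algorithm below refits the line after every $\alpha$ chord steps. This is rare enough that the cost of refitting is of lower order.

**Algorithm 1 (Chord Search).** The input is a sorted sequence $z_0,\dots,z_N$ and a query with $z_0\le q<z_N$. Set $lo=0$ and $hi=N$. While $hi-lo\ge2$, do the following.

1. Let $c=\min\{hi-lo,\,2^{\alpha^2}\}$. Write $p_i=lo+\lfloor i(hi-lo)/c\rfloor$ and $y_i=z_{p_i}$ for $0\le i\le c$. These are evaluated only when needed.
2. Compute $s$, and make $\lceil(\log c)/\alpha\rceil$ chord steps from $i=0$.
3. By exponential search from $i$, find the largest $\kappa$ with $y_\kappa\le q$.
4. Set $(lo,hi)=(p_\kappa,p_{\kappa+1})$.

When the loop ends, return $lo$.

The invariant $z_{lo}\le q<z_{hi}$ gives correctness, even with ties. Step 3 reads $O(\log(2+|i-\kappa|))$ values (Bentley & Yao, 1976). The algorithm performs $O(1)$ operations per value read.

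The possible pairs $(lo,hi)$ form a tree that does not depend on $q$. Its leaves are the $N$ gaps $[z_k,z_{k+1})$. Let $c_v$ be the number of children of an internal node $v$, and let $\ell=\lceil\log N\rceil$. Along every root-to-leaf path,
$$\sum_v\log c_v\le\ell.\tag{1}$$
To see this, consider a node with at most $2^j$ gaps, for an integer $j$. Either its children are leaves and $\log c_v\le j$, or $\log c_v=\alpha^2$ and each child has at most $2^{j-\alpha^2}$ gaps. Induction gives (1).

The same dichotomy shows that a path has at most $1+\ell/\alpha^2$ internal nodes. A node costs $O(\log c_v)$ reads, so every search takes $O(1+\ell)$ operations.

The next lemma bounds the average cost for an arbitrary increasing sequence.

**Lemma 4.2.** *Let $z_0<\dots<z_N$ and $g_k=(z_{k+1}-z_k)/(z_N-z_0)$. There are numbers $W_k\ge0$, depending only on $z$ and $\alpha$, such that a query in gap $k$ reads at most*
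$$\frac\ell\alpha+C_1\Bigl(1+\frac\ell{\alpha^2}+W_k\Bigr)$$
*values, where $C_1$ is an absolute constant. For every distribution $w$ on the gaps,*
$$\sum_kw_kW_k\le5\alpha2^\alpha\sqrt{\ell\Delta},\qquad\text{where }\Delta=D(w\|g)+\ell-\operatorname{Ent}(w).$$

*Proof.* Let $W_k$ be the sum of $\log c_v$ over the nodes $v$ at which the path to gap $k$ takes a bad child. By Lemma 4.1, a node costs at most $(\log c_v)/\alpha+O(1)$ reads, plus $O(\log c_v)$ if the child is bad. Summing along the path and using (1) gives the first claim.

Let $w(v)$ be the total weight of the leaves below $v$, and ignore nodes of weight zero. Let $w_v$ and $g_v$ be the conditional distributions that $w$ and $g$ induce on the children of $v$. Let $U_v$ be uniform on those children, and put
$$d_v=D(w_v\|g_v)+D(w_v\|U_v).$$
The chain rules and (1) give
$$\sum_vw(v)d_v=D(w\|g)+\sum_vw(v)\log c_v-\operatorname{Ent}(w)\le\Delta.\tag{2}$$

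At node $v$ we have $e_i=c_vg_v(i)-1$. By the triangle inequality and Pinsker's inequality,
$$\frac1{c_v}\sum_i|e_i|=\|g_v-U_v\|_1\le\|g_v-w_v\|_1+\|w_v-U_v\|_1\le2\sqrt{d_v}.$$
By Lemma 4.1, the set $B_v$ of bad children therefore satisfies
$$w_v(B_v)\le U_v(B_v)+\tfrac12\|w_v-U_v\|_1\le2^{\alpha+2}\sqrt{d_v}+\sqrt{d_v}\le5\cdot2^\alpha\sqrt{d_v}.$$
Finally, Cauchy–Schwarz, (1), (2) and $\log c_v\le\alpha^2$ give
$$\sum_kw_kW_k=\sum_vw(v)\,w_v(B_v)\log c_v\le5\cdot2^\alpha\Bigl(\sum_vw(v)\log^2c_v\Bigr)^{1/2}\sqrt\Delta\le5\alpha2^\alpha\sqrt{\ell\Delta}.\qquad\square$$

#### 4.1.2 Index Construction and Querying

We use the Elias–Fano representation with constant-time select (Elias, 1974; Clark, 1996). For an absolute constant $c_0$, it stores a nondecreasing sequence of $M\le n$ integers from $\{0,\dots,n\}$ in at most $c_0M\log(2n/M)$ bits. Any entry can be retrieved in $O(1)$ time.

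**Construction.** Let $M$ be the largest integer in $[2,n]$ with $c_0M\log(2n/M)\le S$. For $j=1,\dots,M$, store the number of keys smaller than $j/M$. If there is no such $M$, set $M=1$ and store nothing. In both cases,
$$\log(2n/M)\le L+\log L+O(1).\tag{3}$$
To verify this, put $\lambda=\log(2n/M)\ge1$. The case $M=n$ is immediate. Otherwise $M+1$ violates the space constraint, so $S+1\le(2c_0+1)M\lambda$. Hence $2^\lambda=O(\lambda2^L)$, which gives (3).

**Performing queries.** Let $\alpha$ be the largest integer with $\alpha^32^\alpha\le\sqrt x$, where $x=L/(1+H)$. If $x<4$, take $\alpha=1$.

A query lies in the bucket $[j/M,(j+1)/M)$ with $j=\lfloor qM\rfloor$. The stored counts identify the subarray of keys in this bucket. Run Algorithm 1 on the sequence consisting of $j/M$, those keys, and $(j+1)/M$. Add its output to the number of keys smaller than $j/M$.

#### 4.1.3 Complexity Analysis

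Let $\nu_j$ be the query mass of bucket $j$. Let $N_j$ be one more than its number of keys, and put $\ell_j=\lceil\log N_j\rceil$. Almost surely the keys are distinct and avoid the bucket endpoints, so Lemma 4.2 applies in each bucket. Let $\Delta_j$ be the value of $\Delta$ there, with $w$ given by $\nu$ conditioned on the bucket.

**Lemma 4.3.** *For every array, $\sum_j\nu_j\ell_j\le\log(2n/M)+D(\nu\|U)+1$. For an array sampled from $\chi$, $\mathbb E_A\sum_j\nu_j\Delta_j\le H(\chi,\nu)+3$.*

Part (b) follows from the first inequality, (3), and the worst-case cost $O(1+\ell_j)$. For part (c), the bucket of a fixed query has $\mathbb E N_j\le1+\rho n/M$. Jensen's inequality and (3) then give $\mathbb E\ell_j=O(L+\log\rho)$.

For part (a), note that $L\ge x\ge4$ and $1+H=L/x$. Hence
$$\sum_j\nu_j\ell_j\le\bar\ell:=L+\log L+H+O(1)=L\Bigl(1+O\Bigl(\frac{\log x}x\Bigr)\Bigr).$$
Average Lemma 4.2 over buckets and arrays. Cauchy–Schwarz and Lemma 4.3 give
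$$\mathbb E[T]\le\frac{\bar\ell}\alpha+O\Bigl(1+\frac L{\alpha^2}+\alpha2^\alpha\sqrt{L(1+H)}\Bigr).$$
The last term equals $\alpha2^\alpha L/\sqrt x$, which is at most $L/\alpha^2$. The whole error term is thus $O(L/\alpha^2)$. By maximality, $\alpha=\frac12\log x-O(\log\log x)$, and (a) follows.

These estimates count every value read, including bucket endpoints. They therefore also bound the number of operations up to a constant factor. $\square$

### 4.2 Proof of Theorem 3.2: Random Cascades

We construct a random density in which the position of the query is perturbed independently at many scales. A search must then spend about one probe on each scale.

#### 4.2.1 Hiding the Rank Function

Fix positive integers $M$, $b\ge2$ and $h$. Divide $[0,1)$ into $M$ equal half-open *blocks*, which are the nodes of level $0$. Each node $J$ of level less than $h$ is divided into $b$ equal half-open children. It also carries an independent variable $\xi_J$, uniform on $[-1,1]$.

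A *cascade* gives each block mass $1/M$. It divides the mass of each node among its children in positive proportions, which depend only on the variables of that node and its ancestors. The density is constant on each node of level $h$. The resulting c.d.f. $F$ is an increasing bijection of $[0,1)$ that maps each block onto itself.

We generate the array as $a_i=F^{-1}(u_i)$, where $u_1<\dots<u_n$ is a sorted uniform sample independent of $\xi$. Let $\mathcal F_J$ be the $\sigma$-field generated by the variables of all nodes other than $J$ and its descendants. By construction,
$$F(J),\text{ and the restriction of }F^{-1}\text{ to the complement of }F(J),\text{ are determined by }\mathcal F_J.\tag{4}$$

A query $q$ lies in nested nodes $J_0\supset J_1\supset\dots\supset J_h$. In each application we declare some levels $t<h$ *regular* for $q$, so that the following holds for a number $p$.

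> **(R)** Whether level $t$ is regular is determined by $q$ and $\mathcal F_{J_t}$. If it is regular, then $\mathbb P(u\in F(J_{t+1})\mid\mathcal F_{J_t})\le p$ for every $u\in[0,1)$.

A run of an algorithm *hits* a regular level $t$ if it probes some key in $J_t$, and the first such key lies in $J_{t+1}$. Hits are rare, even with the best choice of a short stored string.

**Lemma 4.4.** *Assume (R). Fix $u_1,\dots,u_n$, and a deterministic algorithm that makes at most $T'$ probes given any query and any string $Z$. Let $\pi$ be a fixed query distribution that gives each block mass $1/M$. Let $\sigma_Z(\xi)$ be the $\pi$-probability that the run with string $Z$ has at least $\theta h$ hits. Then for every integer $k\ge1$,*
$$\mathbb E_\xi\max_{|Z|\le k}\sigma_Z(\xi)\le4\beta,\qquad\text{where }\beta=2^{(2p-\theta)h}+\frac{k(T'+1)}M.$$

*Proof.* First fix $Z$ and $q$, and let $Y_t$ indicate a hit at level $t$. By (4), $\mathcal F_{J_t}$ determines whether the run probes a key in $J_t$, and the position $i$ of the first such probe. That key lies in $J_{t+1}$ exactly when $u_i\in F(J_{t+1})$. So $Y_t$ is determined by $\mathcal F_{J_{t+1}}$, and $\mathbb E[Y_t\mid\mathcal F_{J_t}]\le p$ by (R).

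These $\sigma$-fields increase with $t$. Hence $\mathbb E[2^{\sum_tY_t}\mid\mathcal F_{J_0}]\le(1+p)^h\le2^{2ph}$, and Markov's inequality gives
$$\mathbb P\Bigl(\sum_tY_t\ge\theta h\ \Big|\ \mathcal F_{J_0}\Bigr)\le2^{(2p-\theta)h}.\tag{5}$$

Now keep $Z$ fixed, and run the algorithm on $k$ independent queries from $\pi$, one after another. Reveal all variables of a block as soon as a query or a probe falls in it. The block of $a_i$ is the block of $u_i$, so the next block to be revealed is always determined by the queries and the variables already revealed. The unrevealed variables therefore remain independent and uniform.

Before each run, the outcomes of the earlier runs are determined, and at most $k(T'+1)$ blocks have been revealed. The new query falls in one of them with probability at most $k(T'+1)/M$. Otherwise (5) applies, since it holds for any values of the variables in other blocks. Given the past, the run thus has at least $\theta h$ hits with probability at most $\beta$.

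The probability that all $k$ runs have that many hits is $\mathbb E\sigma_Z^k$, so $\mathbb E\sigma_Z^k\le\beta^k$. There are fewer than $2^{k+1}$ strings of length at most $k$. Therefore
$$\mathbb E\max_Z\sigma_Z\le\Bigl(\sum_Z\mathbb E\sigma_Z^k\Bigr)^{1/k}\le2^{(k+1)/k}\beta\le4\beta.\qquad\square$$

To apply the lemma, we define the *truncation* of a query algorithm at $T_0$. It simulates the algorithm for at most $T_0$ probes. If the algorithm outputs $r$ within this limit, the truncation also probes whichever of $a_r,a_{r+1}$ exist. It makes at most $T'=T_0+2$ probes.

**Lemma 4.5.** *Suppose a query is answered correctly within $T_0$ probes and $J_h$ contains a key. Then the truncated run hits all but at most $T_0+2$ of the regular levels.*

*Proof.* The interval $J_h$ contains both $q$ and a key, so it contains $a_{r(q)}$ or $a_{r(q)+1}$. Hence the truncated run probes a key in every $J_t$. If a regular level $t$ is not hit, some probed key lies in $J_t\setminus J_{t+1}$. These sets are disjoint for different $t$. $\square$

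#### 4.2.2 Construction of the Density

In the rest of this proof, implied constants depend only on $\rho_0$, and $x$ is sufficiently large. Put $R=\log\rho$ and
$$m=\lceil\log x\rceil,\qquad\epsilon=x^{-1/2},\qquad b=2m^3\lceil\sqrt x\rceil,\qquad h=\Bigl\lfloor\Bigl(1-\frac1m\Bigr)\frac L{\log b}\Bigr\rfloor,$$
$$Q=2^{h/m},\qquad k=\lceil(S+1)m\rceil,\qquad M=\lceil kQ^3\rceil,\qquad T_0=\Bigl\lfloor\Bigl(1-\frac5m\Bigr)h\Bigr\rfloor-2.$$
Since $L\ge x$ and $\log b=\frac12\log x+O(\log\log x)$,
$$T_0=\Bigl(2-O\Bigl(\frac{\log\log x}{\log x}\Bigr)\Bigr)\frac L{\log x}.\tag{6}$$

We will need four estimates:
$$h\epsilon^2=O(R/m),\qquad Q\ge L\ge\max\{h+1,4m\},\qquad Q^7\le2^{L/m},\qquad M\le(S+1)Q^4.\tag{7}$$
The first holds because $h\epsilon^2\le2(1+R)/\log x$ and $R\ge\log\rho_0$. The second uses $h/m=\Omega(L/\log^2L)$, and the third uses $h\le L/7$. The fourth follows from $M\le4(S+1)mQ^3$.

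Let $\varphi(J)$ be the mass of $J$ divided by its length. Call $J$ *active* if $|\log\varphi(J)|\le R/2$. An active node gives the fraction $(1+\epsilon\xi_J)/b$ of its mass to each child in its left half. It gives $(1-\epsilon\xi_J)/b$ to each child in its right half. An inactive node divides its mass equally, so its descendants are also inactive.

One step changes $\log\varphi$ by at most $2\epsilon\le\min\{R/2,1/m\}$. For every $\xi$ we therefore have
$$f\in\mathcal C_\rho\qquad\text{and}\qquad1/Q\le f\le Q.\tag{8}$$

Declare level $t$ regular if $J_t$ is active and $J_{t+1}$ is not among its first $b/m^2$ or last $b/m^2$ children. This depends only on $q$ and on the variables of proper ancestors of $J_t$.

To check (R), condition on $\mathcal F_{J_t}$ and rescale $F(J_t)$ to $[0,1)$. Suppose $J_{t+1}$ is child number $i$, counted from zero. Then $F(J_{t+1})$ has length at most $2/b$ and left endpoint
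$$\frac ib+\epsilon\,\xi_{J_t}\min\Bigl\{\frac ib,\,1-\frac ib\Bigr\}.$$
At a regular level, this endpoint is uniform on an interval of length at least $2\epsilon/m^2$. A given point is covered only if the endpoint lies within $2/b$ to its left. This has probability at most $m^2/(b\epsilon)\le1/m$. So (R) holds with $p=1/m$.

**Lemma 4.6.** *For every $\xi$, a query drawn from the density $f$ has more than $h/m$ non-regular levels with probability $O(1/m)$.*

#### 4.2.3 Complexity Analysis

Draw $\xi$, the uniform sample, any random coins of the index, and a query from $f$. Three exceptional events each have probability $O(1/m)$.

- *The stored string has more than $k$ bits.* By (8) and Markov's inequality, this has probability at most $S/k\le1/m$.
- *There are more than $h/m$ non-regular levels.* This is Lemma 4.6.
- *The interval $J_h$ contains no key.* By (8), its mass is at least $1/(Mb^hQ)$. We have $n/(S+1)\ge2^{L-1}$ and $b^h\le2^{L-L/m}$. Thus (7) gives $n/(Mb^hQ)\ge2^{L/m-1}/Q^5\ge Q^2/2\ge m$, and the probability is at most $e^{-m}$.

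Suppose that none of these occurs and $T\le T_0$. By Lemma 4.5, the truncated run has at least
$$h-h/m-(T_0+2)\ge4h/m$$
hits, and it uses a string of at most $k$ bits.

Condition on the uniform sample and the coins, and apply Lemma 4.4 with $\pi=U$ and $\theta=4/m$. The actual query has density at most $Q$, by (8). The probability of such a run is therefore at most
$$Q\cdot\mathbb E\max_{|Z|\le k}\sigma_Z\le4Q\Bigl(Q^{-2}+\frac{T_0+3}{Q^3}\Bigr)\le\frac8Q=O(1/m).$$

Hence $\mathbb P(T\le T_0)=O(1/m)$ on average over $\xi$, and so also for some fixed $\xi$. Together with (6) and (8), this proves the theorem. $\square$

### 4.3 Proof of Theorem 3.4: Search without an Index

#### 4.3.1 Upper Bound

Use the construction of Section 4.1 with $S=H=0$. Then $M=1$, nothing is stored, $\ell=\lceil\log(n+1)\rceil$, and $\alpha=(\frac12+o(1))\log\log n$. For large $n$ we have $\alpha^32^\alpha\le\sqrt L=O(\sqrt\ell)$. Define
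$$t_n=\frac\ell\alpha+C_1\Bigl(1+\frac\ell{\alpha^2}+\frac\ell{\alpha^{3/2}}\Bigr)=(2+o(1))\frac{\log n}{\log\log n}.$$
By Lemma 4.2, more than $t_n$ values are read only if $W_{r(q)}>\ell/\alpha^{3/2}$.

Fix $f$, and a number $B$ with $\gamma=\chi(\{f\le B\})>0$. Let $\nu'$ be $\chi$ conditioned on $\{f\le B\}$. Then $H(\chi,\nu')\le\log(B/\gamma^2)$. Lemmas 4.2 and 4.3 hold for any query distribution, so
$$\mathbb E_{A,\ q\sim\nu'}\,W_{r(q)}\le5\alpha2^\alpha\sqrt{\ell\,(H(\chi,\nu')+3)}=O_{B,\gamma}(\ell/\alpha^2).$$
By Markov's inequality, a query from $\nu'$ reads more than $t_n$ values with probability $O_{B,\gamma}(\alpha^{-1/2})$, which tends to zero.

For a query from $\chi$, the limit superior of this probability is thus at most $1-\gamma$. Letting $B\to\infty$ shows that it is zero. The worst-case time is $O(\log n)$, so the expected time is $O(t_n)+o(\log n)=o(\log n)$.

#### 4.3.2 A Single Hard Density

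We compose hard distributions for increasing values of $n$. Let $G_0$ be the identity on $[0,1)$, and let $n_0=0$. Given a bi-Lipschitz c.d.f. $G_{i-1}$ and $n_{i-1}$, define $\rho_i>1$ by
$$\ln\rho_i=2^{-i}\min\Bigl\{\ln\rho,\ \frac1{i(n_{i-1}+1)}\Bigr\}.$$

Consider the algorithm that applies $G_{i-1}^{-1}$ to the query and to every key it reads, and otherwise simulates the given algorithm. It is correct and stores nothing. Apply Theorem 3.2 to it, with $S=0$ and the class $\mathcal C_{\rho_i}$. For a sufficiently large $n_i>n_{i-1}$, we obtain a density $f_i\in\mathcal C_{\rho_i}$, with c.d.f. $F_i$, under which
$$\mathbb P\Bigl(T\le\Bigl(2-\frac1i\Bigr)\frac{\log n_i}{\log\log n_i}\Bigr)\le\frac1i\tag{9}$$
on arrays of size $n_i$. Equivalently, (9) holds for the given algorithm under the c.d.f. $G_i=F_i\circ G_{i-1}$.

The density of $G_i$ is $g_i=(f_i\circ G_{i-1})\,g_{i-1}$, so $|\ln g_i-\ln g_{i-1}|\le\ln\rho_i$. Hence $g_i$ converges uniformly to a density $f\in\mathcal C_\rho$, and
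$$|\ln f-\ln g_i|\le\sum_{j>i}\ln\rho_j\le\frac1{i(n_i+1)}.$$

The total variation distance between $f$ and $g_i$ is at most the same quantity. The joint distributions of $n_i$ keys and one query are therefore within $1/i$ of each other. Under $f$, the probability in (9) is at most $2/i$ for every $i$, which proves (b). $\square$

### 4.4 Proof of Theorem 3.5: Cascades around Single Points

Let $\epsilon=1-1/\rho$, and fix an odd integer $b$ with $\epsilon(b-1)\ge8$. For large $L$, put
$$h=\Bigl\lfloor\frac L{2\log b}\Bigr\rfloor,\qquad k=\lceil(S+1)L\rceil,\qquad M=\lceil kL^2\rceil,\qquad T_0=\lfloor h/2\rfloor-2.$$
Let $\pi$ be uniform on the midpoints of the $M$ blocks.

A node $J$ that contains the midpoint of its block gives the fraction $1/b$ of its mass to its middle child. It gives $(1+\epsilon\xi_J)/b$ to each child on the left, and $(1-\epsilon\xi_J)/b$ to each child on the right. All other nodes divide their mass equally. The midpoint stays in the middle child, so each point receives at most one perturbation. Thus $1-\epsilon\le f\le1+\epsilon$, and $f\in\mathcal C_\rho$.

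Declare all levels regular for midpoint queries, and none for other queries. After rescaling $F(J_t)$ to $[0,1)$, the image of the middle child has length $1/b$. Its left endpoint is uniform on an interval of length $\epsilon(b-1)/b$. So (R) holds with $p=1/8$.

Draw $\xi$, the array, the coins, and $q\sim\pi$. The stored string exceeds $k$ bits with probability at most $1/L$. The interval $J_h$ has mass $1/(Mb^h)$, and $n/(Mb^h)=\Omega(2^{L/2}/L^3)$. It is therefore empty with probability $o(1)$ as $L\to\infty$.

Outside these two events, $T\le T_0$ forces at least $h/2$ hits, by Lemma 4.5. By Lemma 4.4 with $\theta=1/2$, this has probability at most $4(2^{-h/4}+(T_0+3)/L^2)=o(1)$. For large $L$ we conclude that $\mathbb E[T]\ge T_0/2=\Omega(L)$. Some fixed $\xi$ and $q$ attain at least this average. $\square$

## 5 Conclusion

For densities bounded above and below, and more generally under an entropy bound, we determined the optimal expected number of probes for a given space overhead up to a factor $1+o(1)$. The optimal index is a table of bucket counts followed by a search that fits linear models as it proceeds. The same search, with no table, takes sub-logarithmic expected time for every density.

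The results are asymptotic and their lower-order terms decay slowly. We ran no experiments and make no claim about speed at practical sizes. It remains open to find the leading constant for fixed queries, and to extend the trade-off to arrays that receive updates.

## A Proofs of the Remaining Lemmas

*Proof of Lemma 3.6.* The map $\psi(y)=\frac12+\frac y{2(1+|y|)}$ is an increasing bijection from $\mathbb R$ to $(0,1)$, with derivative $1/(2(1+|y|)^2)$. Apply it to the query and to each key when it is read. This preserves ranks and costs $O(1)$ operations per value.

The map sends the stated reference distribution to $U$, and divergences are invariant under it. The transformed data density at $\psi(y)$ is $2(1+|y|)^2f(y)$. The theorems therefore apply to the transformed problem. $\square$

*Proof of Lemma 4.1.* Among the intervals $I$ with $\sum_{i\in I}|e_i|>2^{-\alpha}|I|$, choose a minimal family that covers the bad positions. No position lies in three of them: among three intervals with a common point, one is contained in the union of the other two. The number of bad positions is thus at most
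$$\sum_I|I|\le2^\alpha\sum_I\sum_{i\in I}|e_i|\le2^{\alpha+1}\sum_i|e_i|.$$

For the second claim, write $q=y_\kappa+\tau(y_{\kappa+1}-y_\kappa)$ with $0\le\tau<1$. Then $i+(q-y_i)/s=\kappa+\tau+E$, where
$$E=\begin{cases}\ \sum_{j=i}^{\kappa-1}e_j+\tau e_\kappa,&i\le\kappa,\\[2pt]-(1-\tau)e_\kappa-\sum_{j=\kappa+1}^{i-1}e_j,&i>\kappa.\end{cases}$$
Let $d=|i-\kappa|$. Since $\kappa$ is not bad, $|E|\le2^{-\alpha}(d+1)$.

We have $|\lfloor\tau+E\rfloor|\le|E|+1$, and clipping to $[0,c-1]$ cannot increase the distance to $\kappa$. The new distance $d'$ therefore satisfies $d'\le2^{-\alpha}(d+1)+1$. Since $2^{-\alpha}\le\frac12$, this implies
$$d'-3\le2^{-\alpha}(d-3).$$
Initially $d-3<c$. After $\lceil(\log c)/\alpha\rceil$ steps we have $d-3<1$, and $d$ is an integer. $\square$

*Proof of Lemma 4.3.* The keys and the bucket endpoints cut $[0,1)$ into $\sum_jN_j=n+M\le2n$ *cells*, which may be empty if there are ties. Let $\bar\nu=(\nu_j)_j$. The divergence of $\bar\nu$ from $(N_j/(n+M))_j$ is nonnegative, so
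$$\sum_j\nu_j\ell_j\le1+\sum_j\nu_j\log N_j\le1+\log(2n)-\operatorname{Ent}(\bar\nu).\tag{10}$$
The quantity $\log M-\operatorname{Ent}(\bar\nu)$ is the divergence between the distributions that $\nu$ and $U$ induce on the buckets. It is at most $D(\nu\|U)$, which proves the first claim.

For the second claim, let $w^j$ and $g^j$ be the distributions $w$ and $g$ of Lemma 4.2 in bucket $j$. They are the distributions that $\nu$ and $U$, conditioned on that bucket, induce on its cells. The chain rule and merging give
$$\sum_j\nu_jD(w^j\|g^j)\le D(\nu\|U).\tag{11}$$

Let $I_k=[a_k,a_{k+1})$ for $0\le k\le n$, with $a_0=0$ and $a_{n+1}=1$. The entropy of the cell containing $q\sim\nu$ is $\operatorname{Ent}(\bar\nu)+\sum_j\nu_j\operatorname{Ent}(w^j)$. The cells refine the intervals $I_k$, so this is at least the entropy of $(\nu(I_k))_k$. Using (10),
$$\begin{aligned}\sum_j\nu_j\bigl(\ell_j-\operatorname{Ent}(w^j)\bigr)&\le2+\sum_k\nu(I_k)\log\bigl((n+1)\nu(I_k)\bigr)\\&=2+\sum_k\nu(I_k)\log\frac{\nu(I_k)}{\chi(I_k)}+\mathbb E_q\log\bigl((n+1)\chi(I_{r(q)})\bigr).\end{aligned}\tag{12}$$
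The middle term is at most $D(\nu\|\chi)$.

For the last term, fix $q$. The values $F(a_i)$ form a sorted uniform sample. Almost surely, $\chi(I_{r(q)})$ is the sum of the distances from $F(q)$ to the nearest sample point, or endpoint of $[0,1]$, on each side. Each distance exceeds $y$ with probability at most $(1-y)^n$, so its mean is at most $1/(n+1)$.

By Jensen's inequality, the last term of (12) has expectation at most $\log2=1$. Adding (11) and (12) gives $\mathbb E_A\sum_j\nu_j\Delta_j\le H(\chi,\nu)+3$. $\square$

*Proof of Lemma 4.6.* Fix $\xi$. In every node, the first $b/m^2$ and last $b/m^2$ children together hold exactly the fraction $2/m^2$ of the mass. The expected number of levels at which the query enters such a child is $2h/m^2$. By Markov's inequality, this number exceeds $h/m$ with probability at most $2/m$.

It remains to bound the probability of reaching an inactive node. Put $X_t=\log\varphi(J_{t+1})-\log\varphi(J_t)$. Given $J_t$, this equals $\log(1\pm\delta)$ with probabilities $(1\pm\delta)/2$, for some $|\delta|\le\epsilon$. Hence $|X_t|\le2\epsilon$. The conditional mean of $X_t$ is a divergence, so it is nonnegative. By $\ln(1+y)\le y$, it is at most $\delta^2/\ln2\le2\epsilon^2$.

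By (7), the conditional means sum to at most $2h\epsilon^2\le R/4$ for large $x$. Since $\varphi(J_0)=1$, an inactive node is reached only if the martingale
$$\sum_{s<t}\bigl(X_s-\mathbb E[X_s\mid J_s]\bigr)$$
exceeds $R/4$ in absolute value at some $t\le h$. Its final variance is at most $4h\epsilon^2$. Kolmogorov's maximal inequality for martingales bounds the probability by $64h\epsilon^2/R^2=O(1/(Rm))=O(1/m)$. $\square$
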